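# The exact range of finite-dimensional approximability of the Rényi $(\alpha,z)$-divergences with $\alpha>1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Mosonyi obtained the strong converse exponent of discriminating infinite-dimensional quantum states from the fact that their sandwiched Rényi divergence is the supremum of the divergences of their finite-dimensional restrictions. He asked whether this holds for arbitrary positive semi-definite operators, and for the other Rényi $(\alpha,z)$-divergences with $\alpha>1$. We show that it holds for all pairs of bounded positive semi-definite operators when $\max\{\alpha/2,\alpha-1\}\le z\le\alpha$. For every other $z>0$, we construct density operators of arbitrarily small divergence whose restrictions, along an increasing sequence of finite-dimensional subspaces, have divergences tending to infinity.

Our main result measures this failure exactly. For every $\alpha>1$, $z>0$ and every pair of non-zero bounded positive semi-definite operators, we give a single-letter formula for the regularized supremum over finite-dimensional restrictions. From it we also obtain the regularized supremum of $D_{\alpha,z}$ over all quantum channels. When $\alpha-1\le z<\alpha/2$, the latter is a Rényi divergence of a strictly larger order, namely $D_{\alpha',\alpha'/2}$ with $\alpha'=2z/(2z-\alpha+1)$.

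## I. Introduction

For $\alpha>1$ and $z>0$, the Rényi $(\alpha,z)$-divergence [2, 3] of two positive definite matrices is
$$D_{\alpha,z}(\rho\|\sigma):=\frac{1}{\alpha-1}\log Q_{\alpha,z}(\rho\|\sigma),\qquad Q_{\alpha,z}(\rho\|\sigma):=\operatorname{Tr}\left(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac{\alpha}{z}}\sigma^{\frac{1-\alpha}{2z}}\right)^z .$$
The choice $z=1$ gives the Petz-type divergence, and $z=\alpha$ the sandwiched divergence $D_\alpha^*$ [4, 5]. There are two natural extensions to positive semi-definite (PSD) operators on an infinite-dimensional space. One can give a meaning to the above formula, or one can take the supremum $Q_{\alpha,z}(\rho\|\sigma)_{\mathrm{fa}}$ of $Q_{\alpha,z}(P\rho P\|P\sigma P)$ over all finite-rank projections $P$. When the two agree, finite-dimensional theorems can be carried over to infinite dimension.

Mosonyi [1] proved this agreement for the sandwiched divergences when both operators are trace-class, and when $\sigma$ is compact and suitably dominates $\rho$. He used it to extend the strong converse exponent of [6] to these cases. Agreement is also known for trace-class operators when $z=1$ and $\alpha\le2$ [7], and for the sandwiched divergences of normal functionals there is a von Neumann algebra version [8]. Hiai and Jenčová [9] proved data processing and martingale convergence for normal functionals throughout the range
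$$\max\{\alpha/2,\alpha-1\}\le z\le\alpha, \tag{1}$$
which gives agreement for trace-class operators in that range. For $\alpha>1$, (1) is exactly the range in which $D_{\alpha,z}$ is monotone under quantum channels [10, 11].

These results leave two questions of [1] unanswered. The first, singled out in [1, Section V], concerns the sandwiched divergences of arbitrary PSD operators. It includes the non-compact reference operators $I_A\otimes\omega_B$ that define conditional entropies. The second [1, Remark III.40] concerns general $(\alpha,z)$. The failure of data processing outside (1) does not answer it, since a restriction keeps only one block of a pinched pair.

We show that agreement holds for all pairs if and only if $(\alpha,z)$ satisfies (1), and we determine what the restrictions give otherwise, after regularization over tensor powers. For $z\ge\alpha$ the answer is the sandwiched divergence. For $z\le\alpha$, and $\rho$ not a multiple of $\sigma$, it is
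$$Q_{\alpha,z}(\rho\|\sigma)_{\overline{\mathrm{fa}}}=\min_{\theta}\ \big\|\rho^{(\alpha-2z)_+}\big\|_{1/\theta_1}\Big\|\big(\rho^{p_0/2}\sigma^{-q_0}\rho^{p_0/2}\big)^z\Big\|_{1/\theta_2}\big\|\sigma^{-(\alpha-1-z)_+}\big\|_{1/\theta_3}.$$
Here $p_0=\min\{\alpha/z,2\}$, $q_0=\min\{(\alpha-1)/z,1\}$, $\theta$ runs over probability vectors, and factors with exponent zero are omitted. (Definition IV.1 gives the meaning for non-invertible $\sigma$.) The upper bound is a Hölder inequality. The main work is to construct subspaces that attain it, which is possible even for commuting operators.

The paper is organized as follows. Section II fixes notation and recalls known results. In Section III we prove approximability in the range (1), and deduce the strong converse exponent for all PSD pairs satisfying the support condition. We also show that, under the same condition, the spectral truncations of a compact $\sigma$ recover $D_{\alpha,z}$ for every $z$. In Section IV we prove the formula, construct the counterexamples, and compute the regularized supremum over channels.

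## II. Preliminaries

Hilbert spaces are complex and separable, and all operators are bounded. For a PSD operator $A$, we write $A^0$ for its support projection and $A[x]:=\langle x,Ax\rangle$. Its compression to a subspace $V$, regarded as an operator on $V$, is $A_V$, and $A_V^s:=(A_V)^s$.

For $0<r\le\infty$, $\|\cdot\|_r$ denotes the Schatten or $\ell^r$ (quasi-)norm. Hölder's inequality holds for all these exponents, and $\|\cdot\|_r^r$ is subadditive for $r<1$ [14].

Throughout, $\rho$ and $\sigma$ are non-zero PSD operators on $\mathcal H$, $\alpha>1$, $z>0$, and
$$p:=\frac{\alpha}{z},\qquad q:=\frac{\alpha-1}{z}.$$
The range (1) is then $1\le p\le2$, $q\le1$.

We say that $B$ *dominates* $A$ if $0\le A\le\lambda B$ for some $\lambda>0$. By Douglas' theorem [15] (see also [1, Lemma III.1]), there is then a unique PSD operator $A/B$ with
$$A=B^{1/2}(A/B)B^{1/2},\qquad (A/B)^0\le B^0 .$$
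Moreover, $A^{1/2}=XB^{1/2}$ for some $X$ with $X^*X=A/B$. For non-zero $A_1,A_2$, evaluation on product vectors shows that $B_1\otimes B_2$ dominates $A_1\otimes A_2$ exactly when each $B_i$ dominates $A_i$. The quotient is then $(A_1/B_1)\otimes(A_2/B_2)$.

Following [1, Definition III.9], let
$$Q_{\alpha,z}(\rho\|\sigma):=\begin{cases}\operatorname{Tr}(\rho^p/\sigma^q)^z,&\text{if }\sigma^q\text{ dominates }\rho^p,\\ +\infty,&\text{otherwise,}\end{cases}$$
and $Q_\alpha^*:=Q_{\alpha,\alpha}$. This quantity is additive over direct sums. It is decreasing in $z$, multiplicative under tensor products, and at least $1$ on density operators [1, Proposition III.16, Lemma III.22, Corollary III.28]. We put
$$Q_{\alpha,z}(\rho\|\sigma)_V:=Q_{\alpha,z}(\rho_V\|\sigma_V),\qquad Q_{\alpha,z}(\rho\|\sigma)_{\mathrm{fa}}:=\sup_{\dim V<\infty}Q_{\alpha,z}(\rho\|\sigma)_V,$$
$$Q_{\alpha,z}(\rho\|\sigma)_{\overline{\mathrm{fa}}}:=\sup_{n}\,Q_{\alpha,z}(\rho^{\otimes n}\|\sigma^{\otimes n})_{\mathrm{fa}}^{1/n},$$
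and use the same subscripts on $D_{\alpha,z}=\frac1{\alpha-1}\log Q_{\alpha,z}$. By supermultiplicativity, the last supremum is also the limit. Compressing $\rho$ and $\sigma$ to a subspace cannot increase either supremum. Subspaces with $\rho_V=0$ or $\sigma_V=0$ are excluded in [1]; by [1, Lemma III.41], this makes no difference.

**Lemma II.1** (operator Jensen inequality [16]). If $A$ is PSD and $K$ is a contraction, then $(KAK^*)^s\le KA^sK^*$ for $1\le s\le2$, and $(KAK^*)^t\ge KA^tK^*$ for $0<t\le1$.

The next statement is a special case of [1, Lemma II.5].

**Lemma II.2.** Let $f_1\le f_2\le\dots$ be lower semi-continuous functions from a compact space to $(-\infty,+\infty]$. Then $\sup_n\min_xf_n(x)=\min_x\sup_nf_n(x)$.

## III. Finite-dimensional approximations

### A. A min-max formula

For PSD operators $A,B$ and $k\in\mathbb N$, let $\mu_k(A|B)$ be the supremum of those $t>0$ for which there are vectors $x_1,\dots,x_k$ such that
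$$\big(\langle x_i,(A-tB)x_j\rangle\big)_{i,j=1}^k\quad\text{is positive definite}, \tag{2}$$
with $\sup\emptyset:=0$. Then $\lambda_k(A):=\mu_k(A|I)$ are the usual min-max values of $A$. In particular, $\lambda_1(A)=\|A\|_\infty$ and $\operatorname{Tr}A^r=\sum_k\lambda_k(A)^r$ for $r>0$, both sides being infinite if $A$ is not compact.

**Lemma III.1.** If $B$ dominates $A$, then $\mu_k(A|B)=\lambda_k(A/B)$ for all $k$. Otherwise $\mu_1(A|B)=+\infty$. Consequently,
$$Q_{\alpha,z}(\rho\|\sigma)=\sum_k\mu_k(\rho^p|\sigma^q)^z. \tag{3}$$

*Proof.* The second assertion holds by definition. For the first, let $R:=A/B$. The matrix in (2) equals $(\langle y_i,(R-t)y_j\rangle)$ with $y_i=B^{1/2}x_i$, so $\mu_k(A|B)\le\lambda_k(R)$.

Conversely, suppose that $(\langle y_i,(R-t)y_j\rangle)$ is positive definite for some vectors $y_i$. Since $R^0\le B^0$, it stays so when $y_i$ is replaced by $B^0y_i$. Positive definiteness is an open condition, and $\operatorname{ran}B^{1/2}$ is dense in $\operatorname{ran}B^0$. Hence we may take $y_i=B^{1/2}x_i$, which gives (2). ∎

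**Lemma III.2.** Let $A,B$ be PSD and $k\in\mathbb N$.

(i) If $s,t>0$ and the projections $P_n$ converge strongly to $I$, then
$$\mu_k(A^s|B^t)\le\liminf_n\mu_k\big((P_nAP_n)^s\,\big|\,(P_nBP_n)^t\big).$$

(ii) If $1\le s\le2$, $0<t\le1$, and $K$ is a contraction, then
$$\mu_k\big((KAK^*)^s\,\big|\,(KBK^*)^t\big)\le\mu_k(A^s|B^t).$$

*Proof.* (i) The continuous functional calculus is strongly continuous on bounded sets, so $(P_nAP_n)^s\to A^s$ and $(P_nBP_n)^t\to B^t$ strongly. Vectors satisfying (2) for the limit therefore satisfy it for all large $n$.

(ii) If vectors $x_i$ satisfy (2) for the pair on the left, then by Lemma II.1 the vectors $K^*x_i$ satisfy it for the pair on the right. ∎

**Theorem III.3.** Let $P_n$ be finite-rank projections converging strongly to $I$. For all $\rho,\sigma$ and all $(\alpha,z)$,
$$Q_{\alpha,z}(\rho\|\sigma)\le\liminf_nQ_{\alpha,z}(P_n\rho P_n\|P_n\sigma P_n)\le Q_{\alpha,z}(\rho\|\sigma)_{\mathrm{fa}}. \tag{4}$$
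If $(\alpha,z)$ satisfies (1), then
$$Q_{\alpha,z}(\rho\|\sigma)=\lim_nQ_{\alpha,z}(P_n\rho P_n\|P_n\sigma P_n)=Q_{\alpha,z}(\rho\|\sigma)_{\mathrm{fa}}=Q_{\alpha,z}(\rho\|\sigma)_{\overline{\mathrm{fa}}}.$$

*Proof.* Formula (3), Lemma III.2(i) and Fatou's lemma give (4). In the range (1), Lemma III.2(ii) gives $Q_{\alpha,z}(\rho\|\sigma)_{\mathrm{fa}}\le Q_{\alpha,z}(\rho\|\sigma)$. The last equality follows by applying this to tensor powers. ∎

**Remark III.4.** The inequality $Q_{\alpha,z}(\rho\|\sigma)_{\mathrm{fa}}\le Q_{\alpha,z}(\rho\|\sigma)$ in the range (1) is [1, Lemma III.36]. Lower semi-continuity for normal functionals and $z\ge\alpha/2$ is due to Kato [13]. The missing ingredient was (4) without any compactness assumption.

For $r\in\mathbb R$, the strong converse exponent $\mathrm{sc}_r(\rho\|\sigma)$ of [1] is the infimum of
$$\lim_n-\tfrac1n\log\operatorname{Tr}T_n^{1/2}\rho^{\otimes n}T_n^{1/2}$$
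over sequences $0\le T_n\le I$ for which this limit exists and $\liminf_n-\frac1n\log\operatorname{Tr}T_n^{1/2}\sigma^{\otimes n}T_n^{1/2}\ge r$. Let $D_{\max}(\rho\|\sigma):=\log\mu_1(\rho|\sigma)$.

**Corollary III.5.** If $\rho^0\le\sigma^0$, then for every $r\in\mathbb R$,
$$\mathrm{sc}_r(\rho\|\sigma)=\max\Big\{-\log\operatorname{Tr}\rho,\ \ r-D_{\max}(\rho\|\sigma),\ \ \sup_{\alpha>1}\tfrac{\alpha-1}{\alpha}\big[r-D_\alpha^*(\rho\|\sigma)\big]\Big\}.$$

*Proof.* By [1, Proposition IV.4], $\mathrm{sc}_r(\rho\|\sigma)$ lies between the right-hand side and the same expression with $D_\alpha^*(\rho\|\sigma)_{\mathrm{fa}}$ in place of $D_\alpha^*(\rho\|\sigma)$. These coincide by Theorem III.3. ∎

### B. Spectral truncations

The approximating projections used in [1] for compact $\sigma$ are spectral projections of $\sigma$. We show that these work for every $(\alpha,z)$. Thus the counterexamples of Section IV D cannot be strengthened to diverge along every sequence.

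**Lemma III.6.** Let $A$ be compact and PSD, $P$ a projection, $0<t\le1$ and $r\ge1$. Then
$$\|(PAP)^t-A^t\|_r\le6\,\|A^tP^\perp\|_r .$$

*Proof.* Since $\|PA^tP-A^t\|_r\le2\|A^tP^\perp\|_r$, it suffices to show $\|(PAP)^t-PA^tP\|_r\le4\|A^tP^\perp\|_r$ for $t<1$. For $\eta>0$, let $X:=A(\eta+A)^{-1}$, with blocks $X_{ij}$ relative to $P,P^\perp$. Then
$$(PAP)^t-PA^tP=\frac{\sin\pi t}{\pi}\int_0^\infty Z_\eta\,\eta^{t-1}d\eta,\qquad Z_\eta:=PAP(\eta+PAP)^{-1}-X_{11}\le I .$$
The Schur complement formula for the first block of $(I-X)^{-1}=I+A/\eta$ gives $Z_\eta=X_{12}(I-X_{22})^{-1}X_{21}$. Hence $Z_\eta\ge0$ and $\lambda_k(Z_\eta)=\mu_k(X_{21}X_{12}\,|\,I-X_{22})$.

Let $\tau:=\lambda_k(|XP^\perp|)<1$. On a subspace of $\operatorname{ran}P^\perp$ of codimension less than $k$, we have $\|Xy\|\le\tau\|y\|$. There, $\|X_{12}y\|^2\le\tau^2\|y\|^2$ and $(I-X_{22})[y]\ge(1-\tau)\|y\|^2$. Therefore
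$$\lambda_k(Z_\eta)\le\min\{1,\tau^2/(1-\tau)\}\le\min\{1,4\tau^2\}.$$
Since $X^2\le\eta^{-2t}A^{2t}$, we have $\tau\le\eta^{-t}\delta_k$, where $\delta_k:=\lambda_k(|A^tP^\perp|)$. Substituting $y=\eta^t$, the Ky Fan $m$-norm of $(PAP)^t-PA^tP$ is at most
$$\frac{\sin\pi t}{\pi t}\sum_{k\le m}\int_0^\infty\min\{1,4\delta_k^2y^{-2}\}\,dy\le4\sum_{k\le m}\delta_k .$$
The claim follows from the Ky Fan dominance principle. ∎

**Proposition III.7.** Let $\sigma$ be compact, $\rho^0\le\sigma^0$, and $P_\varepsilon:=\mathbf 1_{(\varepsilon,\infty)}(\sigma)$. For all $\alpha>1$ and $z>0$,
$$\lim_{\varepsilon\searrow0}Q_{\alpha,z}(P_\varepsilon\rho P_\varepsilon\|P_\varepsilon\sigma P_\varepsilon)=Q_{\alpha,z}(\rho\|\sigma).$$

*Proof.* We may assume $\sigma^0=I$ and, by (4), $Q_{\alpha,z}(\rho\|\sigma)<\infty$. Put $s:=p/2$, $\beta:=q/p$, $P:=P_\varepsilon$ and $S:=\sigma^{-\beta s}P$.

For $0<u\le s$, monotonicity in $z$ gives $Q_{\alpha,\alpha/(2u)}(\rho\|\sigma)<\infty$. Thus $\rho^u=X_u\sigma^{\beta u}$ with $\|X_u\|_{\alpha/u}<\infty$. By compactness and dominated convergence for the singular values, $\|X_uP^\perp\|_{\alpha/u}\to0$. Hence
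$$\|\rho^uP^\perp\|_{\alpha/u}=o(\varepsilon^{\beta u}),\qquad\|\rho^uS\|_{\alpha/u}=O(\varepsilon^{-\beta(s-u)}),\qquad\|S\|_\infty\le\varepsilon^{-\beta s}. \tag{5}$$

Write $s=t+k$ with $0<t\le1$ and an integer $k\ge0$. By Lemma III.6 and (5), $\Delta:=(P\rho P)^t-\rho^t$ satisfies $\|\Delta\|_{\alpha/t}=o(\varepsilon^{\beta t})$. Now expand
$$(P\rho P)^sS=(\rho^t+\Delta)(\rho-P^\perp\rho)^kS .$$
One term is $\rho^sS=X_sP$. Every other term is a non-empty product of factors $\Delta$, $\Delta P^\perp$ or $\rho^uP^\perp$ with $u>0$, followed by $S$ or some $\rho^uS$. The exponents add up to $s$ if $\Delta$ is counted as $t$. By Hölder's inequality and (5), each such term is $o(1)$ in $\|\cdot\|_{\alpha/s}=\|\cdot\|_{2z}$.

Thus $(P\rho P)^sS\to X_s$ in $\|\cdot\|_{2z}$, and $Q_{\alpha,z}(P\rho P\|P\sigma P)=\|(P\rho P)^sS\|_{2z}^{2z}$ tends to $\|X_s\|_{2z}^{2z}=Q_{\alpha,z}(\rho\|\sigma)$. ∎

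## IV. The regularized finite-dimensional approximation

### A. The upper bound

**Definition IV.1.** Let $z\le\alpha$, $p_0:=\min\{p,2\}$, $q_0:=\min\{q,1\}$, and
$$a_k:=\mu_k(\rho|I)^{(p-p_0)z},\qquad b_k:=\mu_k(\rho^{p_0}|\sigma^{q_0})^z,\qquad c_k:=\mu_k(I|\sigma)^{(q-q_0)z}.$$
A sequence whose exponent is zero is taken to be constant $1$. Let $\Theta$ be the set of probability vectors $(\theta_1,\theta_2,\theta_3)$ with $\theta_1=0$ if $p\le2$, and $\theta_3=0$ if $q\le1$. Define
$$g_\theta(\rho\|\sigma):=\|a\|_{1/\theta_1}\|b\|_{1/\theta_2}\|c\|_{1/\theta_3}\in(0,+\infty],\qquad G_{\alpha,z}(\rho\|\sigma):=\min_{\theta\in\Theta}g_\theta(\rho\|\sigma).$$
The minimum exists because each factor is positive and lower semi-continuous in $\theta$.

**Lemma IV.2.** Let $z\le\alpha$.

(i) Each $g_\theta$ is multiplicative under tensor products and does not increase under compressions.

(ii) If the finite-dimensional subspaces $V_n$ increase and have dense union, then $G_{\alpha,z}(\rho_{V_n}\|\sigma_{V_n})\to G_{\alpha,z}(\rho\|\sigma)$.

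(iii) $Q_{\alpha,z}(\rho\|\sigma)_{\overline{\mathrm{fa}}}\le G_{\alpha,z}(\rho\|\sigma)$.

*Proof.* (i) By Lemma III.1, each non-trivial factor of $g_\theta$ is either a Schatten norm of a power of a quotient $A/B$, or infinite for lack of domination. This gives multiplicativity. Monotonicity holds term by term, by Lemma III.2(ii).

(ii) By Lemma III.2, each term of the three sequences increases to its value for $(\rho,\sigma)$. The same is then true of $g_\theta$, and Lemma II.2 applies.

(iii) By (i), it suffices to prove $Q_{\alpha,z}(\rho\|\sigma)_V\le g_\theta(\rho\|\sigma)$ for every pair, every $\theta$ and every finite-dimensional $V$. We may assume $b_1<\infty$, so that $\rho^0\le\sigma^0$ and hence $\rho_V^0\le\sigma_V^0$. Replacing $V$ by the support of $\sigma_V$, we may assume that $\sigma_V$ is invertible. Then
$$Q_{\alpha,z}(\rho\|\sigma)_V=\Big\|\rho_V^{(p-p_0)/2}\cdot\rho_V^{p_0/2}\sigma_V^{-q_0/2}\cdot\sigma_V^{-(q-q_0)/2}\Big\|_{2z}^{2z}\le g_\theta(\rho_V\|\sigma_V)\le g_\theta(\rho\|\sigma),$$
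by Hölder's inequality with exponents $2z/\theta_j$, and by (i). ∎

**Remark IV.3.** Bounds on $Q_{\alpha,z}$ that split off norms of powers of $\rho$ and $\sigma$ also arise from Audenaert's converse of the Araki–Lieb–Thirring inequality [17]; see [12, Eq. (II.19)].

### B. Two-dimensional restrictions

All our lower bounds for $z<\alpha$ are built from the following estimate.

**Lemma IV.4.** Let $v,w$ be orthonormal, with $\rho[v]>0$, $\sigma[v]>0$ and $\langle w,\sigma v\rangle=0$. For $V:=\operatorname{span}\{v,w\}$,
$$Q_{\alpha,z}(\rho\|\sigma)_V^{1/z}\ge2^{-p}\,(\rho[v]+\rho[w])^{p-2}\,\frac{|\langle w,\rho v\rangle|^2}{\sigma[v]^q}. \tag{6}$$
If $p\ge1$, then also
$$Q_{\alpha,z}(\rho\|\sigma)_V^{1/z}\ge\frac{\rho[v]^p}{\sigma[v]^q}. \tag{7}$$

*Proof.* Since $v$ is an eigenvector of $\sigma_V$, (3) shows that the left-hand side is at least $\rho_V^p[v]/\sigma[v]^q$. Jensen's inequality now gives (7).

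Let $r_1\ge r_2$ be the eigenvalues of $\rho_V$, let $\xi$ be a unit eigenvector for $r_1$, and put $\tau:=r_1+r_2=\rho[v]+\rho[w]$. Then
$$|\langle w,\rho v\rangle|=(r_1-r_2)|\langle w,\xi\rangle\langle\xi,v\rangle|\le\tau|\langle\xi,v\rangle|,\qquad\rho_V^p[v]\ge(\tau/2)^p|\langle\xi,v\rangle|^2 .$$
Together these give (6). ∎

**Proposition IV.5.** Let $z<\alpha-1$. If $\rho$ is not a multiple of $\sigma$, and $\sigma$ has no bounded inverse, then $Q_{\alpha,z}(\rho\|\sigma)_{\mathrm{fa}}=+\infty$. In particular, this holds for any two distinct density operators on an infinite-dimensional space.

*Proof.* By (4) we may assume that $\sigma^q$ dominates $\rho^p$, so $\rho^0\le\sigma^0$. There is an $x\in\operatorname{ran}\sigma^0$ with $\rho x\notin\mathbb C\sigma x$. Indeed, otherwise every non-zero vector of $\operatorname{ran}\sigma^0$ would be an eigenvector of the linear map $\sigma^{-1}\rho$, forcing it to be scalar. Let $w$ be the normalized component of $\rho x$ orthogonal to $\sigma x$. Then $w\in\operatorname{ran}\sigma^0$ and $\langle w,\rho x\rangle\ne0$.

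Take unit vectors $u_n$ with $\sigma u_n\to0$. Then $\sigma^{q/2}u_n\to0$, so $\rho^{p/2}u_n\to0$ by domination, and hence $\rho u_n\to0$. For small $\varepsilon>0$, choose a unit vector $u$ with $\|\sigma u\|,\|\rho u\|\le\varepsilon^2$, and let $v_\varepsilon:=(u+\varepsilon x)/\|u+\varepsilon x\|$. As $\varepsilon\to0$,
$$\varepsilon^{-1}\sigma v_\varepsilon\to\sigma x\neq0,\qquad\varepsilon^{-1}\rho v_\varepsilon\to\rho x,\qquad\sigma[v_\varepsilon]=O(\varepsilon^2).$$
Also $\langle y,v_\varepsilon\rangle\to0$ for $y\in\operatorname{ran}\sigma$, and hence for $y\in\operatorname{ran}\sigma^0$.

It follows that the Gram matrix of $v_\varepsilon$, $\sigma v_\varepsilon/\|\sigma v_\varepsilon\|$ and $w$ tends to the identity. The normalized component $w_\varepsilon$ of $w$ orthogonal to $v_\varepsilon$ and $\sigma v_\varepsilon$ therefore tends to $w$, and $\rho[v_\varepsilon]+\rho[w_\varepsilon]\to\rho[w]>0$. For the pair $v_\varepsilon,w_\varepsilon$, the right-hand side of (6) is at least a positive constant times $\varepsilon^{2-2q}$. This diverges because $q>1$. ∎

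**Remark IV.6.** Proposition IV.5 covers the Petz-type divergences with $\alpha>2$. The line $z=\alpha-1$ was already identified in [12, Sections III C, III D and III F] as the threshold for continuity on the sets $\{\rho\le\lambda\sigma\}$, and for the bound $D_{\alpha,z}\le D_{\max}$, in finite dimension.

The two orthogonality conditions in Lemma IV.4 restrict the choice of $v$ and $w$. We remove this restriction by spending two extra copies of the pair, which supply both conditions.

**Lemma IV.7.** Let $\dim\mathcal H<\infty$, let $\sigma$ be invertible, and assume that $\rho$ is a multiple of neither $I$ nor $\sigma$. Then there are orthonormal $e,f\in\mathcal H^{\otimes2}$ with
$$\langle f,\sigma^{\otimes2}e\rangle=0\ne\langle f,\rho^{\otimes2}e\rangle .$$

*Proof.* It suffices to find a unit vector $e$ with $\rho^{\otimes2}e\notin\operatorname{span}\{e,\sigma^{\otimes2}e\}$. We then let $f$ be the normalized component of $\rho^{\otimes2}e$ orthogonal to this span.

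If $\rho$ and $\sigma$ do not commute, some unit eigenvector $x$ of $\sigma$ is not an eigenvector of $\rho$, and $e:=x\otimes x$ works.

Otherwise, let $(x_i)$ be a common orthonormal eigenbasis, with eigenvalues $r_i$ for $\rho$ and $s_i$ for $\sigma$. There are $i,j$ with $r_i\ne r_j$ and $r_i/s_i\ne r_j/s_j$. To see this, take $i,j$ with $r_i\ne r_j$. If their ratios agree, take an index $l$ with a different ratio, and note that $r_l$ differs from one of $r_i,r_j$.

Let $e:=(x_i\otimes x_i+x_i\otimes x_j+x_j\otimes x_j)/\sqrt3$. Up to normalization, $e$, $\sigma^{\otimes2}e$ and $\rho^{\otimes2}e$ have coordinates
$$(1,1,1),\qquad(s_i^2,s_is_j,s_j^2),\qquad(r_i^2,r_ir_j,r_j^2).$$
If $s_i=s_j$, the first two are parallel and the third is not parallel to them. If $s_i\ne s_j$, their determinant is $\pm(s_i-s_j)(r_i-r_j)(s_ir_j-s_jr_i)\ne0$. ∎

The next proposition is the key step. It realizes the $N$-th terms of $a$, $b$ and $c$ simultaneously in many independent blocks, although these terms may come from unrelated vectors.

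**Proposition IV.8.** Let $z\le\alpha$. Fix matrices $\rho_0\ge0$, $\sigma_0>0$ and orthonormal vectors $e,f$ with $\langle f,\sigma_0e\rangle=0\ne\langle f,\rho_0e\rangle$. There is a $\kappa>0$, depending only on these data and $(\alpha,z)$, with the following property. If $\dim\mathcal H<\infty$, $\sigma$ is invertible, and each of $\rho,\sigma$ has at most $\nu$ distinct eigenvalues, then
$$Q_{\alpha,z}(\rho\otimes\rho_0\|\sigma\otimes\sigma_0)_{\mathrm{fa}}\ge\kappa\,\nu^{-2-2z}\,N\,a_Nb_Nc_N,\qquad1\le N\le\dim\mathcal H .$$

*Proof.* We write $\gtrsim$ for inequalities up to positive constants with the same dependence as $\kappa$. Put
$$A:=\lambda_N(\rho),\qquad B:=\mu_N(\rho^{p_0}|\sigma^{q_0}),\qquad C:=\lambda_N(\sigma^{-1}).$$
We may assume $B>0$, in which case $A>0$ as well.

We will twice use the following fact. For vectors $x,y$ and PSD operators $M_1,M_2$, there is a $\zeta\in\mathbb C$ with $|\zeta|=1$ and
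$$M_i[x+\zeta y]\ge M_i[x]+M_i[y],\qquad i=1,2. \tag{8}$$
Indeed, each condition holds on a closed half of the unit circle, and two such halves intersect.

*Claim.* For every subspace $Z\subseteq\mathcal H$ with $\nu^2\dim Z<N$, there are unit vectors $v,w\perp Z$ such that $V:=\operatorname{span}\{v\otimes e,\,w\otimes f\}$ satisfies
$$L:=Q_{\alpha,z}(\rho\otimes\rho_0\|\sigma\otimes\sigma_0)_V^{1/z}\gtrsim\nu^{-2}A^{p-p_0}\,B\,C^{q-q_0}. \tag{9}$$

Let $E$ and $F$ run over the eigenprojections of $\rho$ and $\sigma$, respectively, and set
$$Y:=\Big(\sum_EEZ\Big)^\perp,\qquad Y':=\Big(\sum_{F,E}FEZ\Big)^\perp .$$
Then $Y'\subseteq Y\subseteq Z^\perp$, the subspace $Y$ is $\rho$-invariant, and $Y'$ is $\sigma$-invariant. Since $Y'$ has codimension less than $N$, the min-max principle gives non-zero $t,x,u\in Y'$ with
$$\rho[t]\ge A\|t\|^2,\qquad\rho^{p_0}[x]\ge B\,\sigma^{q_0}[x],\qquad\|u\|^2\ge C\,\sigma[u].$$

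*Choice of $v$.* We find a unit vector $v\in Y'$ with
$$\frac{\rho^{p_0}[v]}{\sigma[v]^q}\gtrsim\nu^{-1}B\,C^{q-q_0}. \tag{10}$$
If $q\le1$, the Cauchy–Schwarz inequality gives
$$\nu\sum_F\rho^{p_0}[Fx]\ge\rho^{p_0}[x]\ge B\sum_F\sigma^q[Fx].$$
So some non-zero $Fx$ satisfies $\nu\rho^{p_0}[Fx]\ge B\sigma^q[Fx]$. Its normalization $v$ lies in $Y'$ and is an eigenvector of $\sigma$. Hence $\sigma^q[v]=\sigma[v]^q$, and (10) holds.

If $q>1$, then $q_0=1$. Scale $x$ and $u$ so that $\sigma[x]=\sigma[u]=1$. By (8), some $y=x+\zeta u$ has $\rho^{p_0}[y]\ge B$ and $\|y\|^2\ge C$, while $\sigma[y]\le4$. For $v:=y/\|y\|$,
$$\frac{\rho^{p_0}[v]}{\sigma[v]^q}=\frac{\rho^{p_0}[y]\,\|y\|^{2(q-1)}}{\sigma[y]^q}\ge4^{-q}BC^{q-1}.$$

*Choice of $w$.* For every unit vector $w$, the vectors $v\otimes e$ and $w\otimes f$ satisfy the assumptions of Lemma IV.4. The numbers $\rho_0[e]$ and $\rho_0[f]$ are positive because $\langle f,\rho_0e\rangle\ne0$. Thus (6) and (7) give
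$$L\,\sigma[v]^q\gtrsim\max\Big\{(\rho[v]+\rho[w])^{p-2}|\langle w,\rho v\rangle|^2,\ \ \rho[v]^p\Big\}. \tag{11}$$
In view of (10), it remains to find a unit vector $w\in Y$ for which this maximum is $\gtrsim\nu^{-1}A^{p-p_0}\rho^{p_0}[v]$.

If $p>2$, normalize $t$, and let $h:=\rho v/\|\rho v\|\in Y$. Apply (8) to $h,t$ with $M_1=|h\rangle\langle h|$ and $M_2=\rho$. Since $\|h+\zeta t\|\le2$, the normalization $w$ of $h+\zeta t$ satisfies
$$|\langle w,\rho v\rangle|^2\ge\rho^2[v]/4,\qquad\rho[w]\ge A/4 .$$
The first term in (11) is therefore $\gtrsim A^{p-2}\rho^2[v]$.

If $1\le p\le2$, choose an eigenvalue $r$ of $\rho$, with eigenprojection $E$, such that $r^p\|Ev\|^2\ge\rho^p[v]/\nu$. Let $w:=Ev/\|Ev\|\in Y$. Then $\rho[w]=r$ and $|\langle w,\rho v\rangle|=r\|Ev\|$. If $\rho[v]\le r$, the first term in (11) is $\gtrsim r^p\|Ev\|^2$. If $\rho[v]>r$, the second term exceeds $r^p\ge r^p\|Ev\|^2$. This proves the claim.

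*Assembling the blocks.* We apply the claim repeatedly. At step $j$, let $Z$ be spanned by the previously chosen $v_i,w_i$ and their images under $\rho$ and $\sigma$. Since $\dim Z\le6(j-1)$, at least $\lceil N/(6\nu^2)\rceil$ steps are possible.

The resulting planes $V_j$ are mutually orthogonal, and neither $\rho\otimes\rho_0$ nor $\sigma\otimes\sigma_0$ has non-zero matrix elements between different planes. The compression to $\bigoplus_jV_j$ is thus the direct sum of the compressions to the $V_j$. Summing the $z$-th powers of (9) completes the proof. ∎

### C. The single-letter formula

**Lemma IV.9.** Let $x^{(1)},\dots,x^{(m)}\in[0,\infty)^d\setminus\{0\}$, and let $x^{(j)}_{n,N}$ be the $N$-th largest entry of $(x^{(j)})^{\otimes n}$. There are integers $1\le N_n\le d^n$ such that
$$\liminf_n\Big(N_n\prod_jx^{(j)}_{n,N_n}\Big)^{1/n}\ge\min_\theta\prod_j\|x^{(j)}\|_{1/\theta_j},$$
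where $\theta$ runs over the probability vectors of length $m$.

*Proof.* Let $H$ denote the Shannon entropy. For $\vartheta\in[0,1]$, the Gibbs variational principle gives
$$\log\|x\|_{1/\vartheta}=\max_\pi\Big\{\vartheta H(\pi)+\sum_i\pi_i\log x_i\Big\},$$
with $\pi$ running over the distributions on the support of $x$. Insert this for each $j$. The resulting function is continuous, affine in $\theta$, and concave in $(\pi^{(j)})_j$. By the minimax theorem, the logarithm of the right-hand side in the lemma equals
$$\min_jH(\pi^{(j)})+\sum_{j,i}\pi_i^{(j)}\log x_i^{(j)}$$
for some distributions $\pi^{(j)}$.

Approximate each $\pi^{(j)}$ by $n$-types supported in $\operatorname{supp}\pi^{(j)}$. The $j$-th type class has $\exp(nH(\pi^{(j)})+o(n))$ elements [19]. On this class, $(x^{(j)})^{\otimes n}$ takes the constant value $\exp(n\sum_i\pi_i^{(j)}\log x_i^{(j)}+o(n))$. Let $N_n$ be the size of the smallest of these classes. ∎

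**Theorem IV.10.** Let $\rho,\sigma$ be non-zero bounded PSD operators, $\alpha>1$ and $z>0$. If $\rho$ is not a multiple of $\sigma$, then
$$Q_{\alpha,z}(\rho\|\sigma)_{\overline{\mathrm{fa}}}=\begin{cases}G_{\alpha,z}(\rho\|\sigma),&z\le\alpha,\\ Q_\alpha^*(\rho\|\sigma),&z\ge\alpha.\end{cases}$$
If $\rho=\lambda\sigma$, then $Q_{\alpha,z}(\rho\|\sigma)_{\overline{\mathrm{fa}}}=Q_{\alpha,z}(\rho\|\sigma)=\lambda^\alpha\operatorname{Tr}\sigma$.

*Proof.* The last assertion follows from $Q_{\alpha,z}(\lambda\sigma\|\sigma)_V=\lambda^\alpha\operatorname{Tr}\sigma_V$. Assume from now on that $\rho$ is not a multiple of $\sigma$.

For $z\le\alpha$, the upper bound is Lemma IV.2(iii). For $z\ge\alpha$, it follows from $Q_{\alpha,z}\le Q_\alpha^*$ and Theorem III.3.

For the lower bound, assume first that $d:=\dim\mathcal H<\infty$ and $\sigma$ is invertible. Each of $\rho^{\otimes n},\sigma^{\otimes n}$ has at most $\nu_n:=(n+1)^d$ distinct eigenvalues.

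Let $z\le\alpha$. If $\rho=\lambda I$, then $\theta:=(0,\,q_0/q,\,1-q_0/q)$ gives $g_\theta(\rho\|\sigma)=\lambda^\alpha\operatorname{Tr}\sigma^{1-\alpha}=Q_{\alpha,z}(\rho\|\sigma)$, which suffices. Otherwise, Lemma IV.7 lets us apply Proposition IV.8 to $(\rho^{\otimes n},\sigma^{\otimes n})$ with $(\rho_0,\sigma_0):=(\rho^{\otimes2},\sigma^{\otimes2})$. The sequences $a,b,c$ of the $n$-th tensor power are the decreasing rearrangements of the tensor powers of those of $(\rho,\sigma)$. Lemma IV.9, applied to the sequences with non-zero exponent, therefore gives
$$Q_{\alpha,z}\big(\rho^{\otimes(n+2)}\|\sigma^{\otimes(n+2)}\big)_{\mathrm{fa}}\ge\kappa\,\nu_n^{-2-2z}\,e^{-o(n)}\,G_{\alpha,z}(\rho\|\sigma)^n .$$
Taking $(n+2)$-th roots and letting $n\to\infty$ proves the bound.

Let $z\ge\alpha$. Here we use a version of the pinching argument of [18, 6]. Put $R:=(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}})^{\otimes n}$, and let $F$ run over the eigenprojections of $\sigma^{\otimes n}$. Then
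$$\|R\|_\alpha\le\sum_F\|R^{1/2}FR^{1/2}\|_\alpha=\sum_F\|FRF\|_\alpha .$$
Since $\sigma^{\otimes n}$ is scalar on $\operatorname{ran}F$, some $F$ satisfies
$$Q_{\alpha,z}(\rho^{\otimes n}\|\sigma^{\otimes n})_{\operatorname{ran}F}=\|FRF\|_\alpha^\alpha\ge\nu_n^{-\alpha}Q_\alpha^*(\rho\|\sigma)^n ,$$
as required.

Now let $\rho,\sigma$ be general. If $\rho^0\not\le\sigma^0$, then $Q_{\alpha,z}(\rho\|\sigma)_{\overline{\mathrm{fa}}}=+\infty$ by (4). The same holds by Proposition IV.5 if $q>1$ and $\sigma^0\ne I$. In the remaining cases, passing to $\operatorname{ran}\sigma^0$ leaves the claimed value unchanged, so we may assume $\sigma^0=I$.

Take increasing finite-dimensional subspaces $V_n$ with dense union. Each $\sigma_{V_n}$ is invertible, and for large $n$, $\rho_{V_n}$ is not a multiple of $\sigma_{V_n}$. The finite-dimensional case thus applies to the right-hand side of
$$Q_{\alpha,z}(\rho\|\sigma)_{\overline{\mathrm{fa}}}\ge Q_{\alpha,z}(\rho_{V_n}\|\sigma_{V_n})_{\overline{\mathrm{fa}}}.$$
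Let $n\to\infty$, using Lemma IV.2(ii) for $z\le\alpha$ and Theorem III.3 for $z\ge\alpha$. ∎

**Example IV.11.** Let $(\alpha,z)=(3,1)$, $\rho=\operatorname{diag}(1,0)$ and $\sigma=\operatorname{diag}(2/3,1/3)$. Then $a=(1,0)$, $b=(3/2,0)$ and $c=(3,3/2)$. Hence $Q_{3,1}(\rho\|\sigma)_{\overline{\mathrm{fa}}}=9/2$, whereas $Q_{3,1}(\rho\|\sigma)=9/4$.

### D. Failure of approximability

**Lemma IV.12.** If $(\alpha,z)$ violates (1), there are invertible density operators on $\mathbb C^2$ with $Q_{\alpha,z}(\rho\|\sigma)<Q_{\alpha,z}(\rho\|\sigma)_{\overline{\mathrm{fa}}}$. If $z<\alpha$, they can be chosen to commute.

*Proof.* Let $z>\alpha$. Take an invertible density operator $\sigma$ and a unit vector $\psi$ that is not one of its eigenvectors. For $\rho=|\psi\rangle\langle\psi|$, the strict Jensen inequality gives
$$Q_{\alpha,z}(\rho\|\sigma)=\sigma^{\frac{1-\alpha}{z}}[\psi]^z<\sigma^{\frac{1-\alpha}{\alpha}}[\psi]^\alpha=Q_\alpha^*(\rho\|\sigma).$$
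By continuity, the strict inequality persists for nearby invertible $\rho$, and Theorem IV.10 applies.

Let $z<\alpha$. Take density operators $\rho=\operatorname{diag}(r_1,r_2)$ and $\sigma=\operatorname{diag}(s_1,s_2)$ as follows. If $q>1$, let $r_1/r_2=3$ and $s_1/s_2=2$. If $q\le1$, so that $p>2$, let $r_1/r_2=2$ and $s_1/s_2>4^{1/q}$. We have
$$Q_{\alpha,z}(\rho\|\sigma)=\sum_{i=1}^2r_i^{(p-p_0)z}\cdot\big(r_i^{p_0}s_i^{-q_0}\big)^z\cdot s_i^{-(q-q_0)z}.$$
In both cases, one of the three factors is strictly increasing in $i$ and another is strictly decreasing. Their decreasing rearrangements are $a,b,c$. By the rearrangement inequality and Hölder's inequality,
$$Q_{\alpha,z}(\rho\|\sigma)<a_1b_1c_1+a_2b_2c_2\le G_{\alpha,z}(\rho\|\sigma),$$
and Theorem IV.10 applies again. ∎

**Theorem IV.13.** Let $\alpha>1$ and $z>0$ violate (1), and let $\varepsilon>0$. There are faithful density operators $\rho,\sigma$ on an infinite-dimensional space, and finite-rank projections $P_n\nearrow I$, such that
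$$D_{\alpha,z}(\rho\|\sigma)<\varepsilon,\qquad\lim_nD_{\alpha,z}(P_n\rho P_n\|P_n\sigma P_n)=+\infty .$$
If $z<\alpha$, then $\rho$ and $\sigma$ can be chosen to commute. Hence, for $\alpha>1$, the identity $Q_{\alpha,z}(\cdot\|\cdot)=Q_{\alpha,z}(\cdot\|\cdot)_{\mathrm{fa}}$ holds for all pairs if and only if (1) holds.

*Proof.* Take $\rho_1,\sigma_1$ from Lemma IV.12, and choose $\gamma$ with
$$1\le Q_1:=Q_{\alpha,z}(\rho_1\|\sigma_1)<\gamma<Q_{\alpha,z}(\rho_1\|\sigma_1)_{\overline{\mathrm{fa}}}.$$
For small $\eta>0$, let $t_n:=\eta\gamma^{-n}$ for $n\ge1$, and $t_0:=1-\sum_{n\ge1}t_n>0$. On $\bigoplus_{n\ge0}(\mathbb C^2)^{\otimes n}$, define
$$\rho:=\bigoplus_{n\ge0}t_n\rho_1^{\otimes n},\qquad\sigma:=\bigoplus_{n\ge0}t_n\sigma_1^{\otimes n}.$$
Then $Q_{\alpha,z}(\rho\|\sigma)=t_0+\eta\sum_{n\ge1}(Q_1/\gamma)^n$, which tends to $1$ as $\eta\to0$. Fix $\eta$ so that $D_{\alpha,z}(\rho\|\sigma)<\varepsilon$.

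By the choice of $\gamma$, there are subspaces $V_n\subseteq(\mathbb C^2)^{\otimes n}$ with $t_nQ_{\alpha,z}(\rho_1^{\otimes n}\|\sigma_1^{\otimes n})_{V_n}\to\infty$. Let $P_n$ project onto $\bigoplus_{k<n}(\mathbb C^2)^{\otimes k}\oplus V_n$. These projections increase to $I$, and the last block alone makes $Q_{\alpha,z}(P_n\rho P_n\|P_n\sigma P_n)$ diverge. The final assertion now follows from Theorem III.3. ∎

### E. The largest violation of monotonicity

For density operators $\rho,\sigma$, define
$$D_{\alpha,z}^{\uparrow}(\rho\|\sigma):=\sup_n\frac1n\sup_\Phi D_{\alpha,z}\big(\Phi(\rho^{\otimes n})\,\|\,\Phi(\sigma^{\otimes n})\big),$$
where $\Phi$ runs over the completely positive trace-preserving maps with arbitrary separable output space. We will use that, in the range (1), $D_{\alpha,z}$ does not increase under such maps, also in infinite dimension [9, Theorem 3.3].

**Theorem IV.14.** Let $\rho\ne\sigma$ be density operators and $\alpha>1$. Then
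$$D_{\alpha,z}^\uparrow(\rho\|\sigma)=\begin{cases}D_\alpha^*(\rho\|\sigma),&z\ge\alpha,\\ D_{\alpha,z}(\rho\|\sigma),&\max\{\alpha/2,\alpha-1\}\le z\le\alpha,\\ D_{\alpha',\alpha'/2}(\rho\|\sigma),&\alpha-1\le z<\alpha/2,\\ +\infty,&0<z<\alpha-1,\end{cases}$$
where in the third case $\alpha':=2z/(2z-\alpha+1)\in(\alpha,2]$.

*Proof.* Appending a fixed density operator $\omega$ to each copy is a channel, and so is $X\mapsto PXP+P^\perp XP^\perp$. Since $Q_{\alpha,z}$ is non-negative and additive over direct sums,
$$D_{\alpha,z}^\uparrow(\rho\|\sigma)\ge D_{\alpha,z}(\rho\otimes\omega\|\sigma\otimes\omega)_{\overline{\mathrm{fa}}}. \tag{12}$$

The second case is monotonicity together with additivity. In the first case, the upper bound follows from $D_{\alpha,z}\le D_\alpha^*$ and the second case. The lower bound follows from (12) and Theorem IV.10. The fourth case follows from (12) and Proposition IV.5, with $\omega$ a pure state on $\mathbb C^2$.

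In the third case, $p>2$ and $q\le1$. Put $\delta:=\alpha-2z\in(0,1)$ and $z':=z/(1-\delta)=\alpha'/2$. Then
$$\alpha'-1=\frac{\alpha-1}{1-\delta},\qquad\frac{\alpha'}{z'}=2,\qquad\frac{\alpha'-1}{z'}=q,$$
so $(\alpha',z')$ satisfies (1). Write $g_\vartheta$ for $g_{(\vartheta,1-\vartheta,0)}$. For any two density operators, (3) gives
$$g_\delta(\rho\|\sigma)=(\operatorname{Tr}\rho)^\delta\Big(\sum_k\mu_k(\rho^2|\sigma^q)^{z'}\Big)^{1-\delta}=\exp\big((\alpha-1)D_{\alpha',z'}(\rho\|\sigma)\big). \tag{13}$$
By (4) and Lemma IV.2(iii), it follows that $D_{\alpha,z}\le D_{\alpha',z'}$ on density operators. Monotonicity and additivity of $D_{\alpha',z'}$ now give the upper bound.

For the lower bound, we use an ancilla to push the minimizing $\vartheta$ to $\delta$. Let $\omega:=\operatorname{diag}(2/3,1/3)$. By Hölder's inequality,
$$h(\vartheta):=g_\vartheta(\omega\|\omega)=\|\omega^\delta\|_{1/\vartheta}\,\|\omega^{1-\delta}\|_{1/(1-\vartheta)}\ge1 .$$
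Since $\omega$ has two distinct positive eigenvalues, equality holds exactly at $\vartheta=\delta$. By Theorem IV.10, Lemma IV.2(i) and Lemma II.2,
$$\sup_mQ_{\alpha,z}(\rho\otimes\omega^{\otimes m}\|\sigma\otimes\omega^{\otimes m})_{\overline{\mathrm{fa}}}=\sup_m\min_{\vartheta\in[0,1]}g_\vartheta(\rho\|\sigma)\,h(\vartheta)^m=g_\delta(\rho\|\sigma).$$
Together with (12) and (13), this completes the proof. ∎

**Remark IV.15.** For $\alpha-1\le z<\alpha/2$, Theorem IV.14 shows that $D_{\alpha',\alpha'/2}$ is the smallest function on pairs of density operators that is additive, monotone under channels, and at least $D_{\alpha,z}$. On the segment $z=\alpha-1$, $1<\alpha<2$, it is the Petz-type divergence of order $2$, however close $\alpha$ is to $1$.

For faithful finite-dimensional inputs, the channels used above have faithful finite-dimensional outputs. Applying the lower bound to commuting inputs therefore shows that, for $\alpha-1\le z<\alpha/2$, none of the additive monotone quantum Rényi divergences of order $\alpha$, recently classified in [20], is an upper bound on $D_{\alpha,z}$.

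## V. Conclusion

For $\alpha>1$, the identification of $D_{\alpha,z}$ with the supremum over its finite-dimensional restrictions extends to all bounded PSD operators in the data processing range (1), and to no other parameters. Outside that range, spectral truncations of a compact reference operator still give the right limit under the support condition, while other increasing sequences can diverge. Theorems IV.10 and IV.14 give the exact regularized amount by which restrictions and channels can increase the divergence.

Outside (1), we have evaluated the single-copy quantity $Q_{\alpha,z}(\rho\|\sigma)_{\mathrm{fa}}$ only in special cases, such as Proposition IV.5. It would be useful to characterize its finiteness for $z>\alpha$ and for $\alpha-1\le z<\alpha/2$. Another question is whether Theorem III.3 has a counterpart for weights on a general von Neumann algebra, where the min-max values used here are not available.

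## References

[1] M. Mosonyi, The strong converse exponent of discriminating infinite-dimensional quantum states, Commun. Math. Phys. 400 (2023); arXiv:2107.08036. Statement numbers refer to the arXiv version.

[2] K. M. R. Audenaert and N. Datta, α-z-Rényi relative entropies, J. Math. Phys. 56, 022202 (2015).

[3] V. Jakšić, Y. Ogata, Y. Pautrat and C.-A. Pillet, Entropic fluctuations in quantum statistical mechanics. An introduction, in *Quantum Theory from Small to Large Scales*, Oxford University Press (2012).

[4] M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr and M. Tomamichel, On quantum Rényi entropies: a new generalization and some properties, J. Math. Phys. 54, 122203 (2013).

[5] M. M. Wilde, A. Winter and D. Yang, Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched Rényi relative entropy, Commun. Math. Phys. 331, 593 (2014).

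[6] M. Mosonyi and T. Ogawa, Quantum hypothesis testing and the operational interpretation of the quantum Rényi relative entropies, Commun. Math. Phys. 334, 1617 (2015).

[7] F. Hiai, Quantum f-divergences in von Neumann algebras I. Standard f-divergences, J. Math. Phys. 59, 102202 (2018).

[8] F. Hiai and M. Mosonyi, Quantum Rényi divergences and the strong converse exponent of state discrimination in operator algebras, arXiv:2110.07320.

[9] F. Hiai and A. Jenčová, α-z-Rényi divergences in von Neumann algebras: data processing inequality, reversibility, and monotonicity properties in α, z, arXiv:2404.07617.

[10] E. A. Carlen, R. L. Frank and E. H. Lieb, Inequalities for quantum divergences and the Audenaert–Datta conjecture, J. Phys. A 51, 483001 (2018).

[11] H. Zhang, From Wigner–Yanase–Dyson conjecture to Carlen–Frank–Lieb conjecture, Adv. Math. 365, 107053 (2020).

[12] M. Mosonyi and F. Hiai, Some continuity properties of quantum Rényi divergences, arXiv:2209.00646.

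[13] S. Kato, On α-z-Rényi divergence in the von Neumann algebra setting, arXiv:2311.01748.

[14] C. A. McCarthy, $c_p$, Israel J. Math. 5, 249 (1967).

[15] R. G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, Proc. Amer. Math. Soc. 17, 413 (1966).

[16] F. Hansen and G. K. Pedersen, Jensen's inequality for operators and Löwner's theorem, Math. Ann. 258, 229 (1982).

[17] K. M. R. Audenaert, On the Araki–Lieb–Thirring inequality, Int. J. Inf. Syst. Sci. 4, 78 (2008).

[18] M. Hayashi, Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing, J. Phys. A 35, 10759 (2002).

[19] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press (2011).

[20] P. Roy, Characterization of additive quantum Rényi divergences, arXiv:2612.50025.
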